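# DOES MOMENTUM HELP THE ITERATES STAY? A LAST EXIT TIME ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For linear stochastic approximation with persistent noise, Ganesh, Deb, Thoppe and Budhiraja found that retuning the step-size recovers what heavy ball momentum gains in mean-square sample complexity. That criterion looks at one iterate at a time. We ask instead how many iterations are needed before the trajectory, with probability $1-\delta$, never again leaves the $\epsilon$-neighbourhood of the solution. Under the same noise assumption, we determine this quantity up to universal constants for every symmetric positive definite driving matrix, with and without momentum. The optimization is over all schedules that do not depend on $\epsilon$. For the objective gap and the residual, momentum wins by a factor of the order of the condition number $\kappa$, and this advantage persists as $\epsilon\to0$. No heavy ball schedule gains more, and schedules with short memory gain only a constant. For non-symmetric matrices the factor $\kappa$ can appear in Euclidean distance. With i.i.d. Gaussian noise, a separation of order $\log\kappa$ remains.

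## 1 Introduction

Stochastic approximation (SA) solves an equation from noisy evaluations. For the linear equation $A\theta=b$, with solution $\theta^*$, the basic recursion is

$$\theta_{n+1}=\theta_n+\alpha_n(b-A\theta_n+M_{n+1}),\tag{1}$$

where $(M_n)$ is a martingale difference sequence. If $A$ is symmetric, this is stochastic gradient descent (SGD) on a quadratic. Adding the heavy ball term of Polyak [1964] gives

$$\theta_{n+1}=\theta_n+\alpha_n(b-A\theta_n+M_{n+1})+\eta_n(\theta_n-\theta_{n-1}),\qquad\theta_{-1}=\theta_0.\tag{2}$$

Ganesh et al. [2021] compare (1) and (2) by the number of iterations needed to make $\mathbb E\|\theta_n-\theta^*\|^2\le\epsilon$. Momentum looks better when both recursions use the same step-size. For small $\epsilon$, the advantage disappears once each is tuned separately.

An iterate that reaches a neighbourhood can leave it again. This matters when the iterates are in use while the algorithm runs, or when the run ends at a data-dependent time. We therefore ask: *can a change of step-size also replace momentum if the trajectory must stay in the neighbourhood?*

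It cannot. Let $\mu$ be the smallest eigenvalue of $A$. To converge at the optimal rate, (1) needs steps of order $1/(\mu n)$. A noise term then moves the iterate by $1/(\mu n)$ times its size, however stiff the direction. The heavy ball puts the noise into its velocity, and a stiff direction turns the velocity around before the iterate has moved far. Along an eigenvalue $\lambda$, the largest displacement is smaller by a factor $\sqrt{\lambda/\mu}$. The displacement also lasts longer, so the mean squared error shows no gain. The main work below is to prove that no schedule, however irregular, improves on either behaviour.

### 1.1 Key Contributions

In this summary $A$ is symmetric, with eigenvalues $\lambda_i$. The error is $\sum_iq_i^2x_i^2$, where $x_i$ are the eigen-coordinates of $\theta-\theta^*$, and $K$ is the noise level.

- **Upper Bound for the Last Exit Time:** One heavy ball schedule, depending only on $\mu$, needs $O\big(\frac K{\epsilon\delta}\max_i\frac{q_i^2}{\mu\lambda_i}\big)$ iterations (Theorem 3.2).
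- **Lower Bounds for All Schedules:** Without momentum, every schedule needs $\Omega\big(\frac K{\epsilon\delta}\max_i\frac{q_i^2}{\mu^2}\big)$ iterations (Theorem 3.3). With momentum, the upper bound above cannot be improved on any instance (Theorem 3.4).
- **Gaussian Noise:** On a two-dimensional problem, the best constant without momentum is $(\frac12+o(1))\log\kappa$. With momentum it is bounded in $\kappa$ (Theorem 3.7).

## 2 Related Work

Yuan et al. [2016], Kidambi et al. [2018] and Ganesh et al. [2021] give negative results for stochastic momentum in terms of expected error. Mohammadi et al. [2022] relate convergence speed to stationary variance for constant parameters. Central limit theorems for momentum methods appear in Gadat et al. [2018], Li et al. [2022] and Lee et al. [2026]. Momentum can improve the expected loss in high-dimensional power-law models [Ferbach et al., 2025; Bordelon and Mori, 2026]. Our setting is a fixed problem with $\epsilon\to0$.

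The criterion we use is not new. Hjort and Fenstad [1992] compare estimators by their last exit times, and Borkar [2008, Chapter 4] treats the sample complexity of SA through the event that the iterates remain near the solution. Time-uniform upper bounds for SA include Thoppe and Borkar [2019] and Chen et al. [2025].

For increasing momentum, Sebbouh et al. [2021] prove almost sure rates and Feng et al. [2023] prove anytime bounds. Our upper bound uses the standard supermartingale method, with an energy in the style of Su et al. [2016]. Peng et al. [2026] use rare gradient spikes to show that, under heavy tails, momentum helps clipped SGD only if its memory grows. We also use rare spikes.

We know of no earlier result that determines the optimal last exit complexity of (1) or (2) in terms of the spectrum, or that separates the two after optimal tuning.

## 3 Main Results

Section 3.1 gives upper bounds, and Section 3.2 gives lower bounds and compares the two recursions. Section 3.3 treats Gaussian noise.

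### 3.1 Upper bound on the Last Exit Time

Write $\tilde\theta_n=\theta_n-\theta^*$. Norms are Euclidean or the induced operator norms.

**Assumption 1.** $A$ is diagonalizable, with real eigenvalues $0<\mu=\lambda_1\le\dots\le\lambda_d$ and unit eigenvectors $e_1,\dots,e_d$. We put $\kappa=\lambda_d/\mu$.

**Assumption 2.** $(M_n)$ is a martingale difference sequence for the filtration $(\mathcal F_n)$ generated by the iterates and the noise, and
$$\mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K(1+\|\tilde\theta_n\|^2).$$

A *schedule* is a deterministic sequence with $\alpha_n\ge0$ and $\eta_n\in[0,1]$. It is *momentum-free* if $\eta_n\equiv0$. Fix $K>0$, $\delta\in(0,1/2]$ and an invertible matrix $Q$.

**Definition.** For a given schedule, $N_Q(\epsilon)$ is the least $N$ such that
$$\mathbb P\big(\|Q\tilde\theta_n\|^2\le\epsilon\ \text{ for all }n\ge N\big)\ge1-\delta$$
for every start with $\|\tilde\theta_0\|\le1$ and every noise satisfying Assumption 2. The *last exit constant* of the schedule is
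$$\mathcal C_Q=\limsup_{\epsilon\to0}\frac{\epsilon\delta}{K}N_Q(\epsilon)\in[0,\infty].$$

**Remark 1 (Discussion on the criterion).** The choice $Q=I$ gives the squared distance, and $Q=A$ gives the squared residual $\|b-A\theta\|^2$. For symmetric $A$, the choice $Q=A^{1/2}$ gives twice the objective gap. A schedule may depend on $A,Q,K$ and $\delta$, but not on $\epsilon$. Otherwise it could freeze the iterate, and staying would be the same as arriving.

We begin with the recursion without momentum.

**Proposition 3.1.** *Let Assumptions 1 and 2 hold, with $A$ symmetric and $Q=q(A)$ for a positive function $q$. The momentum-free schedule $\alpha_n=1/(\mu(n+1))$ has $\mathcal C_Q\le2\|Q\|^2/\mu^2$.*

*Proof.* Given in Appendix B.2.

The corresponding result with momentum does not need symmetry.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and take*
$$\alpha_n=\frac2{\mu(n+3)^2},\qquad\eta_n=\frac n{n+3}.\tag{3}$$
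*If $H$ is symmetric positive definite and $HA=A^TH\succeq Q^TQ$, then $\mathcal C_Q\le8\|H\|/\mu$. In particular, for symmetric $A$ and $Q=q(A)$,*
$$\mathcal C_Q\le8\max_i\frac{q(\lambda_i)^2}{\mu\lambda_i}.$$

*Proof.* Given in Appendix B.2.

### 3.2 Lower bound on the Last Exit Time

The next two theorems assume no monotonicity or regularity of the schedule.

**Theorem 3.3.** *Under Assumption 1, every momentum-free schedule has*
$$\mathcal C_Q\ge\frac{1-\delta}{4\mu^2}\,\sup_{t\ge0}\|Qe^{-tA}\|^2.$$

*Proof.* Given in Appendix B.3.

**Theorem 3.4.** *There is a universal constant $c>0$ such that the following hold under Assumption 1.*

*(a) Every schedule has $\displaystyle\mathcal C_Q\ge c\max_i\frac{\|Qe_i\|^2}{\mu\lambda_i}$.*

*(b) Every schedule with $n(1-\eta_n)\to\infty$ has $\displaystyle\mathcal C_Q\ge c\max_i\frac{\|Qe_i\|^2}{\mu^2}$.*

*Proof.* Given in Appendix B.4.

Together with Section 3.1, these theorems settle the symmetric case.

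**Corollary 3.5.** *Let $A$ be symmetric positive definite and $Q=q(A)$ with $q>0$. Up to universal constants,*
$$\inf_{\text{momentum-free}}\mathcal C_Q\asymp\max_i\frac{q(\lambda_i)^2}{\mu^2},\qquad\inf_{\text{all schedules}}\mathcal C_Q\asymp\max_i\frac{q(\lambda_i)^2}{\mu\lambda_i}.$$
*Schedule (3) attains the second order simultaneously for all $q$.*

The ratio of the two expressions is at most $\kappa$. The usual error measures give the following orders.

| Error | Without momentum | With momentum | Gain |
|---|---|---|---|
| Distance | $1/\mu^2$ | $1/\mu^2$ | $1$ |
| Objective gap | $\kappa/\mu$ | $1/\mu$ | $\kappa$ |
| Residual | $\kappa^2$ | $\kappa$ | $\kappa$ |

**Remark 2 (Discussion on memory).** Part (b) covers every constant $\eta<1$. It also covers two-timescale schedules with $1-\eta_n\asymp n^{-\gamma}$ and $\gamma<1$, the kind studied in Section 3.3 of Ganesh et al. [2021]. None of these improves the order.

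The next result exhibits problems on which momentum gains at most a constant in mean square, yet gains order $\kappa$ in last exit time. The second problem uses Euclidean distance and has distinct positive eigenvalues, exactly as in Ganesh et al. [2021].

**Proposition 3.6.** *Let $\kappa\ge4$, and take either*
$$\text{(i) }A=\begin{pmatrix}1&0\\0&\kappa\end{pmatrix},\ Q=A^{1/2},\qquad\text{or}\qquad\text{(ii) }A=\begin{pmatrix}1&0&0\\0&\kappa/2&-\kappa^{3/2}/2\\0&0&\kappa\end{pmatrix},\ Q=I.$$
*The worst-case value of $\mathbb E\|Q\tilde\theta_n\|^2$, over the starts and noises in the Definition, is at least $K/(n+K)$ for every schedule. It is at most $(7+o(1))K/n$ for (1) with $\alpha_n=1/(n+1)$. However, every momentum-free schedule has $\mathcal C_Q\ge\kappa/128$, while (3) has $\mathcal C_Q\le64$.*

*Proof.* Given in Appendix B.5.

### 3.3 Gaussian Noise

Assumption 2 permits rare large noise terms, and the factor $\kappa$ comes from them. A smaller separation holds for light tails.

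**Theorem 3.7.** *In problem (i), let the $M_n$ be i.i.d. $\mathcal N(0,I)$. Define $N_Q(\epsilon)$ using this noise alone, and put $\mathcal G=\limsup_{\epsilon\to0}\epsilon N_Q(\epsilon)$. For fixed $\delta$, as $\kappa\to\infty$,*
$$\inf_{\text{momentum-free}}\mathcal G=\Big(\frac12+o(1)\Big)\log\kappa.$$
*Schedule (3) has $\mathcal G\le16/\delta$ for every $\kappa$.*

*Proof.* Given in Appendix B.6.

## 4 Proof Outline

### 4.1 Proof Outline of Theorem 3.2

On the time scale $\log n$, schedule (3) is a damped oscillator whose modes all lose energy at the same rate. The energy has a restoring drift $-2/n$, and the noise adds $O(K/(\mu n)^2)$ per step. Ville's inequality therefore bounds its whole future. A displacement $x$ along the eigenvalue $\lambda$ requires energy at least $(\lambda/\mu)x^2$, which gives the gain.

### 4.2 Proof Outline of Theorems 3.3 and 3.4

Let $W_{n,k}$ be the response at time $n$ to a unit noise term at step $k$. A noise with at most one spike shows that
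$$\sum_k\sup_{n\ge N}\|QW_{n,k}\|^2=O(\mathcal C_Q/N).$$
The supremum is inside the sum. Without momentum this bounds $\sum_{k\ge N}\alpha_k^2$, and hence the speed of the slowest mode.

With momentum, the slow mode can also move on velocity collected earlier, so we must bound that velocity using only the response of a stiff mode. For recent inputs, the Hardy–Littlewood maximal inequality does this.

For old inputs we use phase-space area. Each step multiplies both old velocity and area by $\eta_n$, whatever the eigenvalue. Lemma B.3 shows that if much velocity survives, the noise responses of the stiff mode must span a large area. The bound above makes this area small. The slow mode then decays no faster than $n^{-1/4}$, unless $\mathcal C_Q$ is as large as claimed.

## 5 Concluding Remarks

Whether a step-size can replace momentum depends on the guarantee required. On the problems of Proposition 3.6 it can for mean squared error, and it cannot for the last exit time. The gain has order $\kappa$, compared with $\sqrt\kappa$ for deterministic acceleration, and it occurs in the regime where noise dominates.

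These results concern the iterates of (1) and (2) themselves. They do not restrict clipping or a separately averaged output [Polyak and Juditsky, 1992]. They are also asymptotic: how small $\epsilon$ must be depends on the problem.

## 6 Future Work

We have not found the best constant in Theorem 3.4. For non-symmetric $A$, our upper and lower bounds need not match. The proof of Theorem 3.4 uses $0\le\eta_n\le1$, and we do not treat other momentum values or Nesterov's method.

# Appendix

## A Comparison with recent works

### A.1 Comparison with Ganesh et al. (2021)

Their sample complexity bounds concern mean squared error and constant parameters tuned to $\epsilon$. Their decreasing step-size result concerns the exponent of $n$. We keep their noise assumption, change the criterion, and optimize over arbitrary sequences. Proposition 3.6 agrees with their conclusion for mean squared error.

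### A.2 Comparison with Peng et al. (2026)

They study convergence exponents for clipped methods with an unknown horizon. Here both recursions have the same exponent, and the separation is in the dependence on the spectrum. Theorem 3.4(b) is similar in spirit to their result on memory. Theorem 3.4(a) applies to every memory length, including $\eta_n=1$.

## B Proof of Main Results

### B.1 Preliminaries

Consider the scalar recursion
$$x_{n+1}=x_n+\alpha_n(u_n-\lambda x_n)+\eta_n(x_n-x_{n-1}).\tag{4}$$
Let $W_{n,k}(\lambda)$ be its solution with $x_{-1}=x_0=0$ and $u_n=\mathbf 1\{n=k\}$. Thus $W_{n,k}=0$ for $n\le k$, and $W_{k+1,k}=\alpha_k$. Let $R_{n,N}(\lambda)$ be its solution with $u=0$ and $x_{N-1}=x_N=1$. Both are polynomials in $\lambda$, and
$$\tilde\theta_n=R_{n,0}(A)\tilde\theta_0+\sum_{k<n}W_{n,k}(A)M_{k+1}.$$
The constant sequence $1$ solves (4) with $u_n=\lambda$. Hence
$$R_{n,N}(\lambda)=1-\lambda\sum_{N\le k<n}W_{n,k}(\lambda).\tag{5}$$

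We use two lemmas, proved in Appendix C.

**Lemma B.1.** *Let $\mathcal E_n\ge0$ be adapted and integrable. Suppose that $r>1$, $B>0$, and*
$$\mathbb E[\mathcal E_{n+1}\mid\mathcal F_n]\le\Big(1-\frac{r+o(1)}n\Big)\mathcal E_n+\frac{B+o(1)}{n^2},$$
*with deterministic $o(1)$ terms. Then*
$$\mathbb E\mathcal E_n\le\frac{B+o(1)}{(r-1)n},\qquad\mathbb P\Big(\sup_{n\ge N}\mathcal E_n>u\Big)\le\frac{rB+o(1)}{(r-1)Nu}\quad(u>0).$$
*The first conclusion needs the hypothesis only in expectation.*

**Lemma B.2.** *Suppose $\mathcal C_Q<\infty$, and let $C'>\mathcal C_Q/(1-\delta)$. For all large $N$,*
$$\sum_{k\ge0}\sup_{n\ge N}\|QW_{n,k}(A)\|^2\le C'/N.\tag{6}$$
*Also, for every eigenvalue $\lambda$ and every fixed $N$,*
$$R_{n,N}(\lambda)=O(n^{-1/2}).\tag{7}$$

### B.2 Proof of Proposition 3.1 and Theorem 3.2

All error terms here are uniform over the admissible starts and noises.

For Proposition 3.1, put $\mathcal E_n=\|Q\tilde\theta_n\|^2$. The matrices $Q$ and $A$ commute, and $\|I-\alpha_nA\|=1-1/(n+1)$ for large $n$. The state-dependent part of the noise contributes $O(n^{-2})\mathcal E_n$. Lemma B.1 with $r=2$ and $B=K\|Q\|^2/\mu^2$ gives the claim.

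For Theorem 3.2, put $t=n+3$ and $z_n=(\tilde\theta_n,\ t(\theta_n-\theta_{n-1}))$. Then (2) becomes
$$z_{n+1}=\Big(I+\frac Ft+O(t^{-2})\Big)z_n+\frac2{\mu t}\left(\binom0I+O(t^{-1})\right)M_{n+1},\qquad F=\begin{pmatrix}0&I\\-2A/\mu&-2I\end{pmatrix}.$$
Let $S=2A/\mu-I$ and define
$$\mathcal E(x,p)=(x+p)^TH(x+p)+x^THSx.$$
The matrix $A$ is self-adjoint for the inner product given by $H$, and its eigenvalues are at least $\mu$. Thus $HS\succeq HA/\mu$. It follows that $\mathcal E$ is positive definite and $\mathcal E(x,p)\ge\|Qx\|^2/\mu$.

Along $\dot z=Fz$, the variable $y=x+p$ satisfies $\dot y=-y-Sx$, while $\dot x=y-x$. The cross terms cancel, so $\dot{\mathcal E}=-2\mathcal E$. Therefore
$$\mathbb E[\mathcal E(z_{n+1})\mid\mathcal F_n]\le\Big(1-\frac2t+O(t^{-2})\Big)\mathcal E(z_n)+\frac{4K\|H\|+o(1)}{\mu^2t^2},$$
where the state-dependent noise is again absorbed in $O(t^{-2})$. Lemma B.1 with $u=\epsilon/\mu$ gives
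$$\mathbb P\Big(\sup_{n\ge N}\|Q\tilde\theta_n\|^2>\epsilon\Big)\le\frac{8K\|H\|+o(1)}{\mu N\epsilon}.$$
This proves the general bound. In the symmetric case take $H=q(A)^2A^{-1}$. ∎

### B.3 Proof of Theorem 3.3

Assume $\mathcal C_Q<\infty$ and take $C'$ as in Lemma B.2. Since $W_{k+1,k}=\alpha_k$, (6) gives $\sum_k\alpha_k^2<\infty$.

Choose $N$ so that $\mu\alpha_k\le1/2$ for $k\ge N$. By (7), $\prod_{N\le k<n}(1-\mu\alpha_k)=O(n^{-1/2})$. Since $\log(1-x)\ge-x-x^2$ on $[0,1/2]$,
$$\sum_{k<n}\alpha_k\ge\frac{\log n}{2\mu}-O(1).\tag{8}$$

Let $T=\sup_t\|Qe^{-tA}\|$, attained at $t_*$. For each $k$, take the first $n>k$ with $\sum_{k<l<n}\alpha_l\ge t_*$. As $k\to\infty$, the product $\prod_{k<l<n}(I-\alpha_lA)$ tends to $e^{-t_*A}$. Hence $\sup_n\|QW_{n,k}(A)\|\ge(T-o(1))\alpha_k$, and (6) gives
$$\sum_{k\ge N}\alpha_k^2\le\frac{C'+o(1)}{T^2N}.$$
Summing over $1\le N\le n$ yields $\sum_{k\le n}k\alpha_k^2\le(C'/T^2+o(1))\log n$. By Cauchy–Schwarz,
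$$\sum_{k\le n}\alpha_k\le\big(\sqrt{C'}/T+o(1)\big)\log n.$$
Comparison with (8) gives $C'\ge T^2/(4\mu^2)$. Now let $C'\downarrow\mathcal C_Q/(1-\delta)$. ∎

### B.4 Proof of Theorem 3.4

Here $\lesssim$ hides only universal constants. The meaning of "large" may depend on the schedule and the problem.

Assume $\mathcal C_Q<\infty$ and take $C'$ as in Lemma B.2. Fix an eigenvalue $\lambda$ with unit eigenvector $e$, and put
$$P=\frac{\lambda^2C'}{\|Qe\|^2},\qquad\rho=\frac\mu\lambda.$$
It suffices to prove $\rho P\gtrsim1$ for (a), and $\rho\sqrt P\gtrsim1$ for (b).

Rename $\lambda\alpha_n$ as $\alpha_n$. The eigenvalues $\lambda$ and $\mu$ become $1$ and $\rho$, the responses $W$ are multiplied by $\lambda$, and the $R$ are unchanged. Write
$$w_k(n)=W_{n,k}(1),\qquad s_k^{(N)}=\sup_{n\ge N}|w_k(n)|,\qquad V_n=\sum_{k<n}w_k(n)^2.$$
By (6), for large $N$,
$$\sum_k\big(s_k^{(N)}\big)^2\le\frac PN,\qquad\text{and so}\qquad\sum_{N\le k<2N}s_k^{(N)}\le\sqrt P.\tag{9}$$
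By (5), (7) and Cauchy–Schwarz, $nV_n\ge(1-R_{n,0}(1))^2\to1$. Thus $P\ge1$, and $V_n>1/(2n)$ for large $n$.

For $k\le n$, let $\pi_{k,n}=\prod_{k<l\le n}\eta_l$ and $v_{k,n}=\alpha_k\pi_{k,n}$. Both are nonincreasing in $n$. With $J_i=\{2^i,\dots,2^{i+1}-1\}$, put
$$D_{ij}=\sum_{k\in J_i}\ \sum_{n\in J_j,\ n\ge k}v_{k,n}.$$
Steps 1–3 show that, for all large $i$ and all $j\ge i$,
$$D_{ij}\lesssim P\,2^{-(j-i)/3}.\tag{10}$$

**Step 1: free motion over a short interval.** Fix a large $N$ and write $s_k=s_k^{(N)}$. Suppose $a\ge\max(N,k)$, $\tau\ge1$, and $\sum_{a<l<a+\tau}s_l\le1/2$. We claim that
$$|w_k(a+1)-w_k(a)|\sum_{a\le m<a+\tau}\pi_{a,m}\le3s_k.\tag{11}$$

Let $g$ agree with $w_k$ at times $a$ and $a+1$, and then follow (4) with $\lambda=0$ and $u=0$. It also solves (4) with $\lambda=1$ and inputs $u_l=g(l)$ for $l>a$. Hence
$$g(m)=w_k(m)+\sum_{a<l<m}w_l(m)g(l).$$
On $[a,a+\tau]$ this gives $\max|g|\le s_k+\frac12\max|g|$, so $\max|g|\le2s_k$. The left side of (11) equals $|g(a+\tau)-w_k(a)|$, which proves the claim.

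**Step 2: recent inputs.** Take $N=2^i$, and let
$$s_k^*=\sup_{\tau\ge1}\frac1\tau\sum_{k\le l<k+\tau}s_l.$$
The maximal inequality of Hardy and Littlewood [1930] states that $\sum_k(s_k^*)^2\lesssim\sum_ks_k^2$.

For $k\in J_i$, put $\tau_k=\min\{k,\lceil1/(4s_k^*)\rceil\}$, with $\tau_k=k$ if $s_k^*=0$. Either $\tau_k=1$ or $\tau_ks_k^*\le1/2$. Thus (11) applies with $a=k$ and $\tau=\tau_k$, giving
$$\sum_{k\le n<k+\tau_k}v_{k,n}\le3s_k,\qquad v_{k,k+\tau_k-1}\le\frac{3s_k}{\tau_k}.\tag{12}$$
By (9), Cauchy–Schwarz and the maximal inequality,
$$\sum_{k\in J_i}\frac{s_k}{\tau_k}\le\sum_{k\in J_i}s_k\Big(\frac1k+4s_k^*\Big)\lesssim P2^{-i}.\tag{13}$$
For $j\in\{i,i+1\}$, monotonicity of $v_{k,n}$ now gives
$$D_{ij}\le3\sum_{k\in J_i}s_k+3\cdot2^{i+2}\sum_{k\in J_i}\frac{s_k}{\tau_k}\lesssim P.$$

**Step 3: old inputs.** We need the following inequality, which holds for every schedule and is proved in Appendix C.3.

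**Lemma B.3.** *Let $N$ be even, let $n\ge N$, and put $\Delta=\sum_{k<N}V_kv_{k,n}^2$. If $V_k>1/(2N)$ for $N/2\le k<N$, and $\Delta<1/(4N^2)$, then*
$$\Big(\sum_{N/2\le k<N}v_{k,n}\Big)^3\lesssim N\Delta.$$

Take $N=2^{i+1}$ and $n\ge2N$. Put $N'=\lfloor n/2\rfloor$, and now write $s_k=s_k^{(N')}$. The interval $[N',2N')$ contains $\lceil2\sqrt P\rceil$ disjoint intervals of length
$$\tau=\big\lfloor N'/\lceil2\sqrt P\rceil\big\rfloor\gtrsim n/\sqrt P.$$
By (9), the $s_l$ sum to at most $1/2$ over one of them, say $[a,a+\tau)$. Since $a+\tau\le n$, (11) gives
$$|w_k(a+1)-w_k(a)|\,\pi_{a,n}\le3s_k/\tau\qquad(k<N).\tag{14}$$

For $l<k<N$, consider the Wronskian
$$Z(m)=w_l(m)\big(w_k(m+1)-w_k(m)\big)-w_k(m)\big(w_l(m+1)-w_l(m)\big).$$
We have $Z(k)=\alpha_kw_l(k)$, and (4) gives $Z(m)=\eta_mZ(m-1)$ for $m>k$. By (14),
$$|w_l(k)|\,v_{k,n}=|Z(a)|\,\pi_{a,n}\le6s_ls_k/\tau.$$
Squaring and summing over $l<k<N$ gives
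$$\Delta\lesssim\tau^{-2}(P/N')^2\lesssim P^3/n^4.$$
The hypotheses of Lemma B.3 therefore hold for large $i$, and
$$\sum_{k\in J_i}v_{k,n}\lesssim\frac Pn\Big(\frac{2^i}n\Big)^{1/3}.$$
Summing over $n\in J_j$ proves (10) for $j\ge i+2$.

**Step 4: the slow mode.** Suppose $D_{ij}\le\Gamma2^{-(j-i)/3}$ for all $j\ge i\ge i_0$. We show that
$$\rho\Gamma>c_0:=(1-2^{-1/4})(1-2^{-1/12}).$$
Assume otherwise, and let $r_n=R_{n,2^{i_0}}(\rho)$. Unrolling (4) gives
$$r_n-r_{n+1}=\rho\sum_{2^{i_0}\le k\le n}v_{k,n}r_k.$$
We prove by induction on $n\ge2^{i_0}$ that
$$r_n\ge r_{n+1}\ge2^{-1/4}r_{2^j}\qquad(n\in J_j).$$
If this holds for all smaller indices, then $r$ is positive and nonincreasing up to time $n$. Also $r_k\le2^{(j-i)/4}r_{2^j}$ for $k\in J_i$ with $k\le n$. Hence $r_{n+1}\le r_n$, and
$$r_{2^j}-r_{n+1}\le\rho\sum_{i=i_0}^jD_{ij}2^{(j-i)/4}r_{2^j}\le\frac{\rho\Gamma}{1-2^{-1/12}}\,r_{2^j}\le(1-2^{-1/4})r_{2^j}.$$
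This completes the induction. It gives $r_{2^j}\ge2^{-(j-i_0)/4}$, which contradicts (7). Together with (10), this proves (a).

**Step 5: short memory.** Suppose $n(1-\eta_n)\to\infty$, and put $h=\sqrt P\ge1$. Then $\eta_l\le1-(h+1)/l$ for large $l$.

For $k\in J_i$, let $a=k+\tau_k<2^{i+2}$. By (9) and (12), the terms of $D_{ij}$ with $n<a$ total at most $3\sqrt P$. They occur only when $j\le i+1$. For $n\ge a$, (12) gives
$$v_{k,n}\le\frac{3s_k}{\tau_k}\Big(\frac a{n+1}\Big)^{h+1}.$$
With $a'=\max(a,2^j)$,
$$\sum_{n\ge a'}\Big(\frac a{n+1}\Big)^{h+1}\le\frac ah\Big(\frac a{a'}\Big)^h\le\frac{2^{i+2}}h\,2^{i+2-j}.$$
Using (13), we obtain $D_{ij}\lesssim(\sqrt P+P/h)2^{-(j-i)}\lesssim\sqrt P\,2^{-(j-i)}$. Step 4 now gives $\rho\sqrt P\gtrsim1$, which proves (b). ∎

### B.5 Proof of Proposition 3.6

Start at $\tilde\theta_0=e_1$ and use independent noises $\pm\sqrt Ke_1$ with fair signs. Put $R=R_{n,0}(1)$. By (5) and Cauchy–Schwarz, the mean squared error is at least
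$$R^2+K(1-R)^2/n\ge K/(n+K).$$

Next run (1) with $\alpha_n=1/(n+1)$. Let $\ell_i$ be left eigenvectors, and write $y_i=\ell_i^Tx$ for $x=\tilde\theta_n$. Lemma B.1 applied to $\sum_iy_i^2$ gives $\mathbb E\|\tilde\theta_n\|^2\to0$. Its expectation version then gives
$$\mathbb Ey_i^2\le\frac{(1+o(1))K\|\ell_i\|^2}{(2\lambda_i-1)n}.$$

In (i), this gives the mean-square constant $1+\kappa/(2\kappa-1)\le2$. Theorem 3.2 with $H=I$ gives $\mathcal C_Q\le8$ for (3). Theorem 3.3 gives $\mathcal C_Q\ge\kappa/8$ without momentum.

In (ii), take $y_1=x_1$, $y_2=x_2+\sqrt\kappa x_3$ and $y_3=\sqrt\kappa x_3$, with eigenvalues $1$, $\kappa/2$ and $\kappa$. Then
$$\|x\|^2=y_1^2+(y_2-y_3)^2+y_3^2/\kappa\le y_1^2+2y_2^2+3y_3^2.$$
The mean-square constant is thus at most $1+2\frac{\kappa+1}{\kappa-1}+\frac{3\kappa}{2\kappa-1}<7$.

Define $H$ by $x^THx=y_1^2+(4y_2^2+3y_3^2)/\kappa$. Then $HA$ is symmetric, $x^THAx=y_1^2+2y_2^2+3y_3^2$, and $\|H\|\le8$. Theorem 3.2 gives $\mathcal C_Q\le64$.

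Finally, the $(2,3)$ entry of $e^{-tA}$ is $\sqrt\kappa(e^{-\kappa t/2}-e^{-\kappa t})$, whose maximum is $\sqrt\kappa/4$. Theorem 3.3 gives $\mathcal C_Q\ge\kappa/128$ without momentum. ∎

### B.6 Proof of Theorem 3.7

The bound for (3) is Theorem 3.2 with $H=I$ and $K=2$. For the rest, put $h=\log\kappa$. Limits in time are taken with $\kappa$ fixed.

**Lower bound.** Take a momentum-free schedule with $\mathcal G<\infty$, and let $g>\mathcal G$. For large $N$,
$$\mathbb P\Big(\sup_{n\ge N}\|Q\tilde\theta_n\|^2>g/N\Big)\le\tfrac12.\tag{15}$$
Each coordinate of $\tilde\theta_n$ is Gaussian, so (15) forces its mean and standard deviation to be $O(n^{-1/2})$. Hence $\alpha_n\to0$, and (7) follows from (5). Taking logarithms in (7) gives
$$t_n:=\sum_{k<n}\alpha_k\ge(\tfrac12-o(1))\log n.$$

Let $n_j$ be the first $n$ with $t_n\ge jh/\kappa$, and let $m=\lfloor\kappa/h^2\rfloor$. Then $\kappa(t_{n_{j+1}}-t_{n_j})\to h$ and $\log n_j\le(2h/\kappa+o(1))j$. It follows that $\liminf_i\log(n_{i+m}/n_i)\le2hm/\kappa\le2/h$. Along a subsequence of $i$, therefore,
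$$\frac{n_{i+m}-n_i}{n_i}\le e^{2/h}\,\frac{2hm}\kappa+o(1).\tag{16}$$

On the block $[n_j,n_{j+1}]$, let $U_n$ be the variance of the second coordinate given $\mathcal F_{n_j}$. It is deterministic, starts at $0$, and satisfies
$$U_{n+1}\ge U_n-2\kappa\alpha_nU_n+\alpha_n^2.$$
Let $U_j^*$ be its maximum on the block. Summing this inequality and using Cauchy–Schwarz gives
$$(1+2h+o(1))\,U_j^*\ge\frac{h^2-o(1)}{\kappa^2(n_{j+1}-n_j)}.\tag{17}$$

Let $\Psi(y)=\mathbb P(\chi_1^2>y)$, which is convex and decreasing. Shifting a centred Gaussian cannot increase its mass in a symmetric interval. So, whatever the past, the error exceeds $g/n_i$ during block $j$ with probability at least $\Psi(g/(n_i\kappa U_j^*))$. By (15),
$$\sum_{j=i}^{i+m-1}\Psi\Big(\frac g{n_i\kappa U_j^*}\Big)\le\log2.$$
Apply Jensen's inequality, insert (16) and (17), and let $i\to\infty$ along the subsequence. This gives
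$$m\,\Psi\big(2ge^{2/h}(2+1/h)\big)\le\log2.$$
Since $\log m\sim\log\kappa$ and $\log\Psi(y)\sim-y/2$, we get $g\ge(\frac12-o(1))\log\kappa$, uniformly over schedules.

**Upper bound.** Fix $1/2<a<a'<a''$ and take $\alpha_n=a/(n+1)$. By Lemma B.1, the squared first coordinate exceeds $\sqrt h/N$ after time $N$ with probability $O_a(h^{-1/2})$.

The mean of the second coordinate is $O(n^{-a\kappa})=o(n^{-1/2})$. Its centred part $X_n$ satisfies
$$\kappa\operatorname{Var}X_n\le\frac{\kappa a^2+o(1)}{(2\kappa a-1)n}.$$
Put $\zeta=e^{1/(\kappa h)}$, and consider the block $[N\zeta^j,N\zeta^{j+1}]$ with last integer $n'$. On this block, $X_n\prod_{n\le l<n'}(1-\kappa\alpha_l)$ is a Gaussian martingale ending at $X_{n'}$. The product is at least $(1-o(1))e^{-a/h}$.

For large $\kappa$ and then large $N$, Doob's exponential inequality gives
$$\mathbb P\Big(\max_{n\text{ in block }j}\kappa X_n^2>a''h/N\Big)\le2\exp(-a''h\zeta^j/a').$$
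Since $\zeta^j\ge1+j/(\kappa h)$, the sum over $j\ge0$ is at most $2(1+\kappa)\kappa^{-a''/a'}$, which tends to $0$. Thus $\mathcal G\le(a''+o(1))\log\kappa$. Let $a''\downarrow1/2$. ∎

## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma B.1

The first conclusion is the lemma of Chung [1954]. To check it, fix $B'>B/(r-1)$ and $r'\in(1,r)$. For large $n$, the sequence $d_n=(\mathbb E\mathcal E_n-B'/n)_+$ satisfies $d_{n+1}\le(1-r'/n)d_n$. Hence $d_n=o(1/n)$.

Let $b_n=(B+o(1))/n^2$ be the additive term in the hypothesis. For large $N$, the process $\mathcal E_n+\sum_{l\ge n}b_l$, $n\ge N$, is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $u$ with probability at most $(\mathbb E\mathcal E_N+\sum_{l\ge N}b_l)/u$. This gives the second conclusion. ∎

### C.2 Proof of Lemma B.2

Put $\epsilon=(1-\delta)C'K/(\delta N)$. For large $N$ we have $N\ge N_Q(\epsilon)$.

For each $k$, choose a time $n_k\ge N$ and a unit vector $u_k$, and put $\sigma_k=\|QW_{n_k,k}(A)u_k\|$. Fix $\zeta\in(0,1)$ and let $p_k=\min\{1,\zeta K\sigma_k^2/\epsilon\}$.

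Start at $\theta^*$ and define the noise as follows. If all earlier noise terms were zero, then with probability $p_k$ set
$$M_{k+1}=\pm\frac{\sqrt{\epsilon/\zeta}}{\sigma_k}\,u_k,$$
with a fair sign. In every other case set $M_{k+1}=0$. This noise is a martingale difference sequence with conditional second moment at most $K$.

A spike at step $k$ makes the error at time $n_k$ equal to $\epsilon/\zeta>\epsilon$. Hence $\prod_k(1-p_k)\ge1-\delta$. No $p_k$ equals $1$, and
$$\frac{\zeta K}\epsilon\sum_k\sigma_k^2=\sum_kp_k\le-\log(1-\delta)\le\frac\delta{1-\delta}.$$
Taking the supremum over $\zeta$, the $n_k$ and the $u_k$ gives (6).

With zero noise and an eigenvector as the start, we get $R_{n,0}(\lambda)=O(n^{-1/2})$, because $Q$ is invertible. By (6), $W_{n,k}(\lambda)=O(n^{-1/2})$ for each $k$. Equation (5) gives $R_{n,N}=R_{n,0}+\lambda\sum_{k<N}W_{n,k}$, and (7) follows. ∎

### C.3 Proof of Lemma B.3

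The hypotheses are strict inequalities in finitely many parameters. By continuity we may assume that every $\eta_l>0$. We may also assume $\Delta>0$, since otherwise the sum to be bounded vanishes.

We write (4) in the classical form of a string with beads [Gantmacher and Krein, 2002]. Put $v_k=v_{k,n}$ and $L_k=1/\pi_{k,n}\ge1$. Then $v_kL_k=\alpha_k$ and $L_k=\eta_kL_{k-1}$. For vectors in the plane, write $y\wedge p=\det(y,p)$. Choose $y_0,p_0\in\mathbb R^2$ with $y_0\wedge p_0=1$, and define
$$p_{k+1}=p_k-v_ky_k,\qquad y_{k+1}=y_k+L_kp_{k+1}.$$
Then $y_k\wedge p_k=1$ for every $k$. Each coordinate of $y$ solves (4) with $\lambda=1$ and $u=0$. Comparing values at $k=l$ and $k=l+1$ shows that
$$w_l(k)=v_l\,(y_l\wedge y_k)\qquad(k\ge l).$$

Let $G=\sum_{k<N}v_k^2y_ky_k^T$. By the Cauchy–Binet formula,
$$\det G=\sum_{l<k<N}v_l^2v_k^2(y_l\wedge y_k)^2=\Delta.$$
Applying a linear map of determinant one to all the vectors, we may assume that $G=SI$ with $S=\sqrt\Delta$. Then $\sum_{k<N}v_k^2\|y_k\|^2=2S$ and $V_k\le S\|y_k\|^2$. The hypotheses give
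$$\|y_k\|^{-2}\le2NS\le1\qquad(N/2\le k<N).\tag{18}$$
We will prove that
$$\sum_{N/2\le k<N}\|y_k\|^{-2}\lesssim(N^2S)^{1/3}.\tag{19}$$
Cauchy–Schwarz then gives $(\sum_{N/2\le k<N}v_k)^2\lesssim S(N^2S)^{1/3}$, which is the lemma.

Partition $[N/2,N)$ into consecutive blocks $[a,a')$. Here $a'$ is the first index in $(a,N]$ with $\|p_{a'}-p_a\|>\|p_a\|/2$, and $a'=N$ if there is none. For one block, put
$$\nu=\|p_a\|,\qquad\tau=a'-a,\qquad\Theta=\sum_{a\le k<a'}\|y_k\|^{-2},\qquad E=\sum_{a\le k<a'}v_k^2\|y_k\|^2.$$

Inside the block, $y_k\wedge p_k=1$ gives $\|y_k\|^{-1}\le\|p_k\|\le3\nu/2$. Since $L_k\ge1$, the numbers $\xi_k=y_k\cdot p_a/\nu$ increase by at least $\nu/2$ at each step within the block. By (18),
$$\|y_k\|^{-2}\le f(\xi_k),\qquad\text{where }f(\xi)=\min\{1,\ 9\nu^2/4,\ \xi^{-2}\}.$$
On each side of $0$, bound the term nearest to $0$ by $1$ and compare the remaining terms with an integral. Since $\int_{\mathbb R}f\le6\nu$, this gives
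$$\Theta\le2+\frac2\nu\int_{\mathbb R}f\le14.$$

For every block except possibly the last,
$$\nu/2<\|p_{a'}-p_a\|\le\sum_{a\le k<a'}v_k\|y_k\|\le\sqrt{\tau E}.$$
Thus $\Theta\le\frac94\tau\nu^2\le9\tau^2E$. Combining this with $\Theta\le14$ gives $\Theta\lesssim\tau^{2/3}E^{1/3}$. By Hölder's inequality, these blocks contribute at most a universal constant times $N^{2/3}(2S)^{1/3}$.

For the last block, (18) gives $\Theta\le\min\{14,N^2S\}\lesssim(N^2S)^{1/3}$. This proves (19). ∎
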